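# Eckart–Young for Every Adapter: The Exact Capacity of Polynomial Reparameterizations

Claude

*Autonomous unpublished manuscript*

## Abstract

High-rank adapters such as Morpho reach rank $r^2$ on the budget that gives LoRA rank $r$. We bound the approximation power that any such redesign can buy. Over $\mathbb C$, a polynomial adapter of degree $D$ with $P$ parameters captures on average at most $E_D^2P$ of the energy of a standard Gaussian target, where $E_D$ is the ground-state energy of the spherical $D$-spin glass. The bound holds in every dimension, and its constant is optimal for every $D\ge2$. In particular, LoRA and Morpho are asymptotically optimal among all complex adapters of degree two. Over $\mathbb R$, the optimal constant lies between $E_D^2$ and $2E_D^2$, and is asymptotic to the latter as $D\to\infty$. We deduce an Eckart–Young theorem for all adapters and all spectra. For example, on a large square target with random right singular vectors, a real degree-two adapter with the budget of rank-$r$ LoRA is, with high probability, no better than rank-$12r$ LoRA. The proof bounds the volume of a tube around the adapter by a count of polynomials that is invariant under linear maps.

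## 1 Introduction

Low-rank adaptation (LoRA) [2] comes with an exact theory of expressivity. By the Eckart–Young theorem [3], its squared error at rank $r$ is the sum of the squared singular values after the $r$-th. Many recent adapters try to escape this bound by spending the same parameters on a matrix of higher rank [1, 5, 6, 7].

Nguyen and Tong [1] ask when such a structure can beat Eckart–Young at equal budget. They study the Morpho family, which generalizes the Kronecker product and Monarch matrices [4]. For an $N\times N$ target with $R$ unit singular values, they show that Morpho catches up with LoRA when $R$ is close to $N$. A random matrix argument then places the typical crossover near $R=N/4$. Their analysis raises two broader questions.

**The best possible design.** On a Gaussian target, LoRA and Morpho both capture about two units of energy per parameter, although they are very different sets of matrices. A third design might capture many more. Comparing adapters two at a time cannot rule this out.

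**The value of nominal rank.** A slowly decaying spectrum is the usual argument for a high-rank adapter. To assess it, one needs to know whether some spectrum allows a nominal rank of $r^2$ to do the work of $r^2$ singular directions.

We address both questions for all polynomial adapters at once. This paper makes three contributions. **(1)** We determine the optimal energy per parameter over $\mathbb C$ in every degree, and over $\mathbb R$ within a factor of two (Theorems 3.1 and 3.4). **(2)** We prove an exact extremal property in every dimension: on a complex Gaussian target, no two-factor adapter beats the plain Kronecker product, and no linear rewiring of LoRA beats LoRA (Theorem 3.2). **(3)** We prove that a randomly oriented target, whatever its spectrum, lets an adapter of bounded degree gain only an explicit constant factor in rank over the truncated SVD (Theorem 3.3).

## 2 Methodology

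### 2.1 Polynomial Adapters

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We identify $M\times N$ matrices with vectors in $\mathbb F^n$, $n=MN$, and write $|\cdot|$ for the Euclidean or Frobenius norm.

**Definition 2.1.** An *adapter of degree $D$ with $P$ parameters* is a map $\Phi:\mathbb F^P\to\mathbb F^n$ whose coordinates are polynomials over $\mathbb F$ of degree at most $D$. It is a *two-factor adapter* if it is a bilinear map $\mathbb F^a\times\mathbb F^b\to\mathbb F^n$, with $P=a+b$.

The coefficients are arbitrary and are not counted. They may encode permutations, masks, random bases, tied weights or the pretrained model.

LoRA on an $N\times N$ matrix is a two-factor adapter with $P=2rN$. So is Morpho with configuration $(r,r)$. Up to a fixed permutation, its image is the set of matrices whose $r^2$ blocks of size $N/r$ have rank at most one.

### 2.2 Captured Energy and Capacity

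The energy of a target $z$ captured by a set $Y$ is

$$\mathcal E_Y(z)=|z|^2-\operatorname{dist}^2(z,Y)=\sup_{y\in Y}\big(2\operatorname{Re}\langle z,y\rangle-|y|^2\big).\tag{1}$$

We write $\mathcal E_\Phi$ when $Y$ is the image of $\Phi$. Throughout, $g$ is a standard Gaussian vector over $\mathbb F$, with $\mathbb E|g_i|^2=1$.

**Definition 2.2.** The *capacity* of degree $D$ is

$$\kappa_{\mathbb F}(D)=\sup\ \frac{\mathbb E\,\mathcal E_\Phi(g)}{P},$$

where the supremum is over all $P,n\ge1$ and all adapters $\Phi:\mathbb F^P\to\mathbb F^n$ of degree $D$.

Linear adapters have capacity $1$. When $r=o(N)$, the Marchenko–Pastur law [32] shows that LoRA captures at least $r\cdot(4-o(1))N$ and Morpho at least $r^2\cdot(4-o(1))N/r$. Both amounts equal $(2-o(1))P$.

### 2.3 Adapters as Linear Images of Kronecker Products

Every two-factor adapter has the form $L(x\otimes y)$ for a linear map $L$. Every adapter of degree $D$ has the form

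$$\Phi(\theta)=L\big((1,\theta)^{\otimes D}\big).\tag{2}$$

Designing an adapter therefore means choosing a linear image of one fixed variety. The difficulty is that $L$ may be arbitrarily ill-conditioned, so it preserves neither distances nor curvature.

An invertible $L$ does preserve the dimension of the space of polynomials that vanish to a given order along the variety. We show that these dimensions bound the volume of a tube around the variety in *every* Hermitian metric. We then estimate them in the most symmetric metric.

## 3 Theoretical Analysis of Polynomial Adapters

This section states the results. The proofs are in Appendix B.

### 3.1 Capacity

Put

$$\Omega(u)=\frac1{2\pi}\int_{-2}^2\log|u-s|\,\sqrt{4-s^2}\,ds,\qquad \Theta_D(u)=\frac{1+\log(D-1)-u^2}{2}+\Omega\Big(u\sqrt{\tfrac D{D-1}}\Big),$$

and let $E_D$ be the largest zero of $\Theta_D$. This is the ground-state energy of the spherical pure $D$-spin model [8, 9]. Its first values are

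$$E_2^2=2,\qquad E_3^2\approx2.75,\qquad E_4^2\approx3.22.$$

In general $E_D^2\ge4(D-1)/D$, and $E_D^2\sim\log D$ as $D\to\infty$ [10, Lemma 2.7].

**Theorem 3.1 (Capacity).** *For every $D\ge2$,*

$$\kappa_{\mathbb C}(D)=E_D^2\qquad\text{and}\qquad E_D^2\le\kappa_{\mathbb R}(D)\le2E_D^2 .$$

Thus every complex adapter of degree $D$ satisfies $\mathbb E\inf_\theta|g-\Phi(\theta)|^2\ge n-E_D^2P$, with no error term. The tie between LoRA and Morpho on Gaussian targets occurs at the largest value that a complex adapter of degree two can reach. Higher degree helps, but only logarithmically.

### 3.2 Extremality of the Kronecker Product

For two factors, the comparison holds for the whole distribution of the captured energy.

**Theorem 3.2 (Linear rewiring never helps).** *Let $X_r$ be the set of complex $a\times b$ matrices of rank at most $r$, and let $G$ be a standard complex Gaussian $a\times b$ matrix. For every linear map $L:\mathbb C^{a\times b}\to\mathbb C^n$ and every $t>0$,*

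$$\Pr\big[\mathcal E_{LX_r}(g)>t\big]\le\Pr\Big[\sum_{i\le r}\sigma_i^2(G)>t\Big].$$

Equality holds when $L$ is the identity. The case $r=1$ says that $x\otimes y$ is optimal among all complex two-factor adapters with factor sizes $a$ and $b$. General $r$ covers masked, reshaped and preconditioned versions of LoRA, including the Hadamard form $W_0\odot(BA)$ of HiRA [5].

### 3.3 Expressivity for an Arbitrary Spectrum

Fix $W_\star\in\mathbb F^{M\times N}$ of rank $R\ge1$, with singular values $\sigma_1\ge\dots\ge\sigma_R$. The target is $W=W_\star Q$, where $Q$ is a Haar orthogonal or unitary matrix. The adapter may depend on $W_\star$ but not on $Q$. It may therefore know the spectrum and all left singular vectors of the target.

Let $\gamma=\gamma_{R,N}$ be the expected average singular value of $G/\sqrt N$, where $G$ is a standard Gaussian $R\times N$ matrix. Appendix B.5 shows that, as $N\to\infty$,

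$$\gamma^{-2}\le\min\Big\{1+\frac{R+1}N,\ \Big(\frac{3\pi}8\Big)^2+o(1)\Big\},\qquad\text{where }\Big(\frac{3\pi}8\Big)^2<1.39 .\tag{3}$$

**Theorem 3.3 (Eckart–Young for every adapter).** *Let $D\ge2$ and write $\kappa=\kappa_{\mathbb F}(D)$.*

*(a) Let $\mathcal F$ be the union of the images of $S$ adapters, each of degree $D$ with $P$ parameters, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$\inf_{\Delta\in\mathcal F}|W-\Delta|^2\ \ge\ \sum_{i>k}\sigma_i^2,\qquad k=\Bigg\lceil\frac{\big(\sqrt{\kappa(P+1)}+\sqrt{2\log(S/\delta)}\big)^2}{\gamma^2N}\Bigg\rceil .$$

*(b) For every $\varepsilon>0$ there are integers $P_0,n_0$, depending only on $\varepsilon$, $D$ and $\mathbb F$, with the following property. Suppose that $\sigma_1=\dots=\sigma_R=1$ and that $P\le P_0R\lfloor N/n_0\rfloor$ is a multiple of $P_0$. Then some adapter of degree $D$ with $P$ parameters has expected squared error at most $R-(\kappa-\varepsilon)P/N$.*

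*(c) Let $z=C^{1/2}g$, where $C\succeq0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Every adapter of degree $D$ with $P$ parameters satisfies*

$$\mathbb E\inf_\theta|z-\Phi(\theta)|^2\ge\sum_{i>\lceil\kappa P\rceil}\lambda_i .$$

The right side of (a) is exactly the error of rank-$k$ LoRA. The union over $S$ adapters allows for learned discrete choices, such as masks or permutations.

By (b), the leading constant in $k$ is optimal up to the factor $\gamma^{-2}$, which tends to $1$ when $R=o(N)$. So the capacity is also the best exchange rate between parameters and singular directions.

Part (c) is the corresponding statement for dimension reduction. On Gaussian data, a polynomial decoder with $P$ latent variables is no better than PCA with $\lceil\kappa P\rceil$ components.

### 3.4 Real Adapters

The gap between the two fields in Theorem 3.1 cannot be removed.

**Theorem 3.4 (Real capacity).** *We have $\kappa_{\mathbb R}(2)>2$, and $\kappa_{\mathbb R}(D)\sim2E_D^2\sim2\log D$ as $D\to\infty$.*

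The first inequality comes from the masked rank-one adapter $\Phi(x,y)_{ij}=\varepsilon^{(i-j)^2}x_iy_j$. As $\varepsilon\to0$, it can fit the entries along any monotone lattice path. Over $\mathbb C$, the energy of the best path has exactly the law of $\sigma_1^2(G)$, by a theorem of Johansson [12], so this adapter only ties with the Kronecker product. Over $\mathbb R$, the squared entries fluctuate more. The same adapter then captures more energy per parameter than LoRA and Morpho, by a constant factor.

## 4 Consequences for Existing Adapters

Consider real $N\times N$ targets with $N$ large, and a budget of at most $2rN$ parameters. Theorem 3.1, Theorem 3.3(a) and (3) give the last column below. It holds for every spectrum with probability at least $1-e^{-c_0rN}$, where $c_0>0$ is an absolute constant.

| Adapter | Degree | Largest nominal rank | LoRA rank that is at least as accurate |
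|---|---|---|---|
| Morpho [1] | 2 | $\min(r^2,N)$ | $12r$ |
| HiRA [5], or any adapter of degree two | 2 | $N$ | $12r$ |
| ABBA [6] | 4 | $\min(r^2/4,N)$ | $18r$ |
| QuanTA with $D$ tensors [7] | $D$ | $N$ | $\lceil5.56\,E_D^2\,r\rceil$ |

The crossover found in [1] is therefore a constant-factor effect, and the same is true of every possible successor of bounded degree. A larger gain in approximation power requires a relation between the structure of the adapter and the singular *vectors* of the update. Effective rank and other spectral statistics cannot by themselves justify one.

## 5 Related Work

**Expressivity of adapters.** The closest work is the comparison of Morpho with LoRA in [1]. Other analyses bound the attainable rank or describe the geometry of particular families [5, 6, 7, 13, 14]. To our knowledge, none optimizes over all parameterizations of a given degree.

**Approximation by algebraic sets.** Sign-pattern counting in the tradition of Warren [15], combined with chaining, can give the order $P\log D$ for the captured energy, but not its constant. Zhang and Kileel [16] bound covering numbers of polynomial images, with an additional logarithm of the ambient dimension. Tube volumes have been bounded in terms of degrees for real [17] and complex [18] varieties. We know of no earlier sharp bound that is uniform over linear images. The nonlinear PCA problem of [19] concerns adaptive selection of coordinates in an orthonormal basis, and differs from Theorem 3.3(c).

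**Spin glasses and random tensors.** The constant $E_D$ comes from Auffinger, Ben Arous and Černý [8] and Subag [9]. Dartois and McKenna [10, 11] bound injective norms of real and complex random tensors. These results concern undistorted varieties of rank-one tensors. The new content of Theorem 3.1 is that the same constant bounds every linear image. The proof that the constant is attained is included for completeness. It uses the Ghirlanda–Guerra identities [27] and a variant of Panchenko's barycenter argument [28].

**Tools.** Polynomials that vanish to high order along a subvariety are known to be small near it. This is the forbidden region of a partial Bergman kernel [20, 21, 22], and Lemma B.1 uses its exact radius around a point. Our dimension count is the degree-zero case of Demailly's holomorphic Morse inequalities [23], with Berman's local proof [24]. Theorem 3.2 uses the description of determinantal ideals in [25]. It was suggested by Johansson's identity [12] together with Sullivant's comparison of symbolic powers under degeneration [26]. The passage from Gaussian to Haar matrices is a standard convexity argument (see [29]). The path modification in Theorem 3.4 follows van den Berg and Kesten [30].

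## 6 Conclusion

The degree of an adapter limits what each parameter can achieve on a randomly oriented target. Over $\mathbb C$, the limit for Gaussian targets is exactly $E_D^2$, and existing two-factor adapters already reach it for $D=2$. Over both fields, the truncated SVD is optimal among adapters of bounded degree up to an explicit constant factor in budget.

**Limitations.** The results concern Frobenius approximation, and do not address optimization or generalization. Actual fine-tuning updates need not be randomly oriented. For fixed $D$, the real capacity is determined only within a factor of two. Theorem 3.3(a) may lose a further factor of $1.39$ when $R$ is comparable to $N$. The masked adapter of Theorem 3.4 is ill-conditioned and is not a practical proposal.

**Future work.** It remains open **(i)** to determine $\kappa_{\mathbb R}(2)\in(2,4]$, **(ii)** to remove $\gamma$ from Theorem 3.3, and **(iii)** to find the optimal adapter for a given spectrum when both sets of singular vectors are random.

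## Appendix A: Mathematical Notations

A *cone* is a set closed under multiplication by nonnegative reals. A *complex cone* is closed under multiplication by all complex numbers. For a cone $Y$, (1) gives $\mathcal E_Y=h_Y^2$, where

$$h_Y(z)=\sup\{\operatorname{Re}\langle z,y\rangle:\ y\in Y,\ |y|\le1\}.$$

The function $h_Y$ is convex, positively homogeneous and 1-Lipschitz.

We use two operations on adapters.

* The *direct sum* of $\ell$ copies of $\Phi$, on disjoint parameters and disjoint outputs, has $\ell P$ parameters and expected captured energy $\ell\,\mathbb E\mathcal E_\Phi(g)$.
* The *homogenization* $\theta_0^D\Phi(\theta/\theta_0)$ has degree $D$ and $P+1$ parameters. Its image is a cone that contains the image of $\Phi$.

The space of homogeneous polynomials of degree $d$ on $\mathbb C^n$ is $\mathcal P_d$. It has dimension $\binom{n-1+d}{d}\sim d^{n-1}/(n-1)!$. For a complex cone $X$, the subspace $I_{d,j}(X)\subset\mathcal P_d$ consists of the polynomials whose derivatives of all orders less than $j$ vanish on $X$.

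For a Hermitian matrix with eigenvalues $\lambda_j$, we write $\det_+=\prod_j\max(\lambda_j,0)$. Fubini–Study volume is normalized to have density $1$ at the center of a unitary affine chart. Thus $\mathbb{CP}^m$ has volume $\pi^m/m!$.

## Appendix B: Extended Theoretical Discussion and Proofs

### B.1 Tubes and Orders of Vanishing

**Lemma B.1 (A linearly invariant tube bound).** *Let $X\subset\mathbb C^n$ be a complex cone, let $z$ be uniform on the unit sphere, and let $0<s<1$. For every invertible linear map $L$,*

$$\Pr\big[\operatorname{dist}^2(z,LX)<s\big]\le\liminf_{d\to\infty}\frac{\operatorname{codim}I_{d,\lceil sd\rceil}(X)}{\dim\mathcal P_d}.$$

*Proof.* The map $f\mapsto f\circ L$ is an isomorphism from $I_{d,j}(LX)$ to $I_{d,j}(X)$. So it suffices to treat $L=I$.

Give $\mathcal P_d$ the norm $\|f\|^2=\mathbb E|f(z)|^2$. For a subspace $V$ with orthonormal basis $(f_i)$, put $K_V=\sum_i|f_i|^2$. This function does not depend on the basis, increases with $V$, and satisfies $\mathbb EK_V(z)=\dim V$. The monomials are orthogonal, with $\|z^\alpha\|^2=\alpha!/(d!\dim\mathcal P_d)$. By the multinomial theorem, $K_{\mathcal P_d}=\dim\mathcal P_d$ on the sphere.

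The space $I_{d,j}(\mathbb Ce_1)$ is spanned by the monomials with $\alpha_2+\dots+\alpha_n\ge j$. By unitary invariance, for unit vectors $y$ and $z$,

$$K_{I_{d,j}(\mathbb Cy)}(z)=\dim\mathcal P_d\cdot\Pr\big[\operatorname{Bin}(d,\,1-|\langle z,y\rangle|^2)\ge j\big].$$

Let $V_d=I_{d,\lceil sd\rceil}(X)$. If $\operatorname{dist}^2(z,X)<s$, there is a unit $y\in X$ with $1-|\langle z,y\rangle|^2<s$. Since $V_d\subset I_{d,\lceil sd\rceil}(\mathbb Cy)$, the law of large numbers gives $K_{V_d}(z)/\dim\mathcal P_d\to0$. This ratio is at most $1$ everywhere. Integrating over $z$, we obtain

$$\limsup_{d\to\infty}\frac{\dim V_d}{\dim\mathcal P_d}\le\Pr\big[\operatorname{dist}^2(z,X)\ge s\big].\qquad\square$$

**Lemma B.2 (Reduction to invertible maps).** *Suppose that $\Pr[\mathcal E_{LX}(g)>t]\le\alpha$ for all invertible $L:\mathbb C^n\to\mathbb C^n$. Then the same holds for all linear $L:\mathbb C^n\to\mathbb C^{n'}$.*

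*Proof.* By (1), $\mathcal E_{LX}(g)$ depends only on the projection of $g$ onto the range of $L$. This projection is a standard Gaussian vector of that subspace, which settles the case of injective $L$.

In general, $L_\varepsilon x=(Lx,\varepsilon x)$ is injective. By (1), $\liminf_{\varepsilon\to0}\mathcal E_{L_\varepsilon X}(g,g')\ge\mathcal E_{LX}(g)$ for all $g,g'$. Fatou's lemma completes the proof. $\square$

### B.2 The Upper Bound on Capacity (Proof of Theorem 3.1, First Part)

Let $X\subset\mathbb C^n$ be the cone over a smooth projective variety of dimension $m$ and codimension $c=n-1-m\ge1$. Write $\operatorname{vol}(X)$ for the Fubini–Study volume of that variety.

For a unit vector $x\in X$, let $T_x$ be the tangent space of $X$. It has dimension $m+1$ and contains $x$. In unitary coordinates adapted to $\mathbb Cx\oplus(T_x\ominus x)\oplus T_x^\perp$, the variety has a local holomorphic parameterization

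$$x(w)=\big(1,\ w,\ \tfrac12\mathrm{II}(w,w)+O(|w|^3)\big),\qquad w\in\mathbb C^m,$$

where $\mathrm{II}$ is symmetric and bilinear. For $\nu\in T_x^\perp$, define a symmetric $m\times m$ matrix $A_\nu$ by $v^\top A_\nu w=\nu^*\mathrm{II}(v,w)$.

**Proposition B.3.** *For every linear map $L$ and every $t>0$,*

$$\Pr\big[\mathcal E_{LX}(g)>t\big]\le\int_t^\infty\psi(\tau)\,d\tau,\qquad\psi(\tau)=\frac{\operatorname{vol}(X)}{\pi^m}\,e^{-\tau}\,\mathbb E\det{}_+\big(\tau I-A_\nu^*A_\nu\big).$$

*Here $[x]$ is distributed according to normalized volume, and $\nu$ is a standard Gaussian vector in $T_x^\perp$.*

The right side has the form of the Kac–Rice count of local maxima on $X$ itself. It does not involve $L$.

*Proof.* By Lemma B.2 we may assume that $L$ is invertible. We estimate the codimension in Lemma B.1 one order of vanishing at a time. Fix $0\le i\le d$ and put $s=i/d$. In this proof $X$ is fixed and $d\to\infty$.

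**Step 1: Leading Taylor coefficients.** To $f\in I_{d,i}(X)$ associate the function

$$F(x,\nu)=\partial_\nu^if(x),\qquad x\in X\setminus\{0\},\ \nu\in\mathbb C^n .$$

The kernel of $f\mapsto F$ is $I_{d,i+1}(X)$. So the space $\mathcal H_i$ of these functions has dimension $\dim I_{d,i}(X)-\dim I_{d,i+1}(X)$.

The function $F$ is homogeneous of degree $d-i$ in $x$ and of degree $i$ in $\nu$. It depends on $\nu$ only modulo $T_x$. Indeed, the derivatives of $f$ of order $i-1$ vanish on $X$, and so do their derivatives in tangent directions.

Let $Z$ be the compact manifold of pairs $([x],[\nu])$ with $[\nu]\in\mathbb P(\mathbb C^n/T_x)$. Its complex dimension is $m+c-1=n-2$. The function

$$|F|_Z^2=\frac{|F(x,\nu)|^2}{|x|^{2(d-i)}\operatorname{dist}(\nu,T_x)^{2i}}$$

is well defined on $Z$. Let $\mu$ be Fubini–Study volume on the base times Fubini–Study volume on the fibers. Its total mass is $\operatorname{vol}(X)\,\pi^{c-1}/(c-1)!$. Put $\|F\|^2=\int|F|_Z^2\,d\mu$. Expanding in an orthonormal basis gives

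$$\dim\mathcal H_i=\int_Z\ \sup_{F\in\mathcal H_i,\ \|F\|\le1}|F|_Z^2\ d\mu .\tag{4}$$

**Step 2: The local model.** Fix a point of $Z$, represented by unit vectors $x$ and $\nu\perp T_x$. Use the chart

$$\zeta=(w,\eta)\mapsto\big([x(w)],[\nu+\eta]\big),\qquad\eta\in T_x^\perp\ominus\nu .$$

In this chart $\mu$ has density $1+O(|\zeta|)$. By compactness, all error terms below are uniform in the point and in $i$.

The space $T_{x(w)}$ is spanned by $x(w)$ and its first derivatives. It is therefore the graph of a linear map $\Gamma:T_x\to T_x^\perp$ with $\Gamma(v_0,v)=\mathrm{II}(w,v)+O(|w|^2)$ for unit $(v_0,v)$. Hence

$$\operatorname{dist}^2(\nu+\eta,T_{x(w)})=(\nu+\eta)^*(I+\Gamma\Gamma^*)^{-1}(\nu+\eta)=1+|\eta|^2-|A_\nu w|^2+O(|\zeta|^3).$$

Also $|x(w)|^2=1+|w|^2+O(|w|^4)$. The function $u(\zeta)=F(x(w),\nu+\eta)$ is holomorphic, and we obtain

$$|F|_Z^2=|u(\zeta)|^2\exp\big(-d\,\mathcal Q(\zeta)+O(d|\zeta|^3)\big),\qquad\mathcal Q(\zeta)=(1-s)|w|^2-s|A_\nu w|^2+s|\eta|^2 .$$

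**Step 3: The dimension count.** Diagonalize the Hermitian form $\mathcal Q$ unitarily. Its eigenvalues $\lambda_1,\dots,\lambda_{n-2}$ are uniformly bounded. Restrict the integral defining $\|F\|^2$ to the polydisc of radius $\varrho/\sqrt d$ in these coordinates, where $\varrho=\log d$. There the cubic error is $o(1)$.

The weight $e^{-d\mathcal Q}$ is invariant under rotation of each coordinate. So the sub-mean value inequality for $|u|^2$ gives

$$\|F\|^2\ge(1-o(1))\,|u(0)|^2\,d^{-(n-2)}\prod_j\int_{|\xi|<\varrho}e^{-\lambda_j|\xi|^2}\,d^2\xi .$$

The $j$-th integral is at least $\pi/(\max(\lambda_j,0)+\varrho^{-2})$, because $y/(1-e^{-y})\le1+\max(y,0)$ for real $y$. Inserting this into (4) yields

$$\dim\mathcal H_i\le d^{\,n-2}\bigg[\frac{\operatorname{vol}(X)}{\pi^m(c-1)!}\,s^{c-1}\,\mathbb E_Z\det{}_+\big((1-s)I-sA_\nu^*A_\nu\big)+o(1)\bigg],$$

where $\mathbb E_Z$ averages over $Z$, with $|\nu|=1$.

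Fix $s_0\in(0,1)$ and sum over $i<\lceil s_0d\rceil$. The left side sums to the codimension in Lemma B.1, and the right side is a Riemann sum. Therefore

$$\Pr\big[\operatorname{dist}^2(z,LX)<s_0\big]\le\frac{(n-1)!\operatorname{vol}(X)}{(c-1)!\,\pi^m}\int_0^{s_0}s^{c-1}\,\mathbb E_Z\det{}_+\big((1-s)I-sA_\nu^*A_\nu\big)\,ds.\tag{5}$$

**Step 4: From the sphere to the Gaussian.** Write $g=\sqrt\rho\,z$, where $\rho$ is independent of $z$ and has density $\rho^{n-1}e^{-\rho}/(n-1)!$. Then $\mathcal E_{LX}(g)>t$ if and only if $\operatorname{dist}^2(z,LX)<1-t/\rho$. Integrate (5) over $\rho$, and substitute $\tau=\rho(1-s)$ and $\sigma=\rho s$, so that $d\rho\,ds=d\tau\,d\sigma/\rho$. The powers of $\rho$ cancel because $n-1=m+c$. The bound becomes

$$\frac{\operatorname{vol}(X)}{\pi^m}\int_t^\infty e^{-\tau}\int_0^\infty\frac{\sigma^{c-1}e^{-\sigma}}{(c-1)!}\,\mathbb E_Z\det{}_+\big(\tau I-\sigma A_\nu^*A_\nu\big)\,d\sigma\,d\tau .$$

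Under the inner integral, $\sqrt\sigma\,\nu$ is a standard Gaussian vector in $T_x^\perp$. $\square$

**Proof that $\kappa_{\mathbb C}(D)\le E_D^2$.** Take $X=\{u^{\otimes D}:u\in\mathbb C^{m+1}\}$ in the space of symmetric tensors. This is the cone over the Veronese variety, on which the unitary group acts transitively.

The tensor $(1,v)^{\otimes D}$ has orthogonal components isometric to $\binom Dl^{1/2}v^{\otimes l}$, for $0\le l\le D$. The component $l=1$ shows that $w=\sqrt D\,v$, so $\operatorname{vol}(X)=D^m\pi^m/m!$. The component $l=2$ shows that

$$A_\nu=\sqrt{\tfrac{D-1}D}\;B,$$

where $B$ is a complex symmetric matrix with density proportional to $e^{-|B|^2/2}$.

The squared singular values $p_j$ of $B$ have density proportional to $\prod_{i<j}|p_i-p_j|\,e^{-\sum p_j/2}$ [33]. This is the eigenvalue law of a real Wishart matrix with dimensions $m$ and $m+1$. By [32], the empirical law of the singular values $s_j$ of $B/\sqrt m$ converges to the law of $|s|$, where $s$ is semicircular on $[-2,2]$. Since $m^m/m!\le e^m$,

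$$\psi(ym)\le e^{m(1+\log(D-1)-y)}\ \mathbb E\prod_j\max\Big(\tfrac{Dy}{D-1}-s_j^2,\ 0\Big).$$

Fix $y_0>E_D^2$, so that $\varepsilon=Dy_0/(D-1)-4$ is positive. Fix $y_1>\max(y_0,4\log(2D))$. For $y\in[y_0,y_1]$, put

$$f_y(s)=\log\max\Big(\tfrac{Dy}{D-1}-s^2,\ \varepsilon\Big).$$

These functions are uniformly bounded and uniformly Lipschitz. By Mirsky's inequality for singular values, $\sum_jf_y(s_j)$ is an $O(1)$-Lipschitz function of $B$. Gaussian concentration gives, uniformly in $y$,

$$\log\mathbb E\,e^{\sum_jf_y(s_j)}\le\mathbb E\sum_jf_y(s_j)+O(1)=2m\,\Omega\Big(\sqrt{\tfrac{Dy}{D-1}}\Big)+o(m).$$

The last equality holds because the truncation at $\varepsilon$ is inactive on $[0,2]$.

Thus $\psi(ym)\le\exp\big(2m\Theta_D(\sqrt y)+o(m)\big)$ on $[y_0,y_1]$. This is exponentially small, since $\Theta_D<0$ beyond $E_D$. For $\tau\ge y_1m$ we have

$$\psi(\tau)\le(D\tau)^me^{-\tau}/m!\le(2D)^me^{-\tau/2}\le e^{-\tau/4}.$$

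Proposition B.3 now gives, uniformly in $L$,

$$\mathbb E\,\mathcal E_{LX}(g)\le y_0m+\int_{y_0m}^\infty(\tau-y_0m)\,\psi(\tau)\,d\tau=y_0m+o(1)\qquad(m\to\infty).$$

Finally, let $\Phi$ be any complex adapter of degree $D$ with $P$ parameters. By (2), the direct sum of $\ell$ copies of $\Phi$ has its image in some $LX$ with $m=\ell P$. Hence $\ell\,\mathbb E\mathcal E_\Phi(g)\le y_0\ell P+o(1)$. Divide by $\ell$, let $\ell\to\infty$, and then let $y_0\downarrow E_D^2$. $\square$

### B.3 Attainment and Comparison of the Fields (Proof of Theorem 3.1, Second Part)

For $D=2$, Section 2.2 already gives $\kappa_{\mathbb C}(2)\ge2$. For $D\ge3$, we show that the adapter $x\mapsto x^{\otimes D}$ on $\mathbb C^p$ is asymptotically optimal. We use the following theorem of [8, 9].

> If $H$ is the centered Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\langle x,y\rangle^D$, where $D\ge3$, then $\max H/\sqrt n\to E_D$ in probability.

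By Gaussian concentration, the convergence also holds in mean.

For unit vectors $x,y\in\mathbb C^p$, write $\omega=\langle x,y\rangle$. Let $H_0$ and $H_1$ be independent centered Gaussian fields with covariances $p(\operatorname{Re}\omega)^D$ and $p\operatorname{Re}(\omega^D)$. The quoted theorem gives $\mathbb E\max H_0=(\sqrt2E_D+o(1))p$. We may take $H_1(x)=\sqrt{2p}\operatorname{Re}\langle g,x^{\otimes D}\rangle$, and then the adapter captures the energy $(\max H_1)^2/(2p)$. By Jensen's inequality, it suffices to prove

$$\mathbb E\max H_1\ge\mathbb E\max H_0-o(p).\tag{6}$$

**Step 1: Interpolation.** List the kernels $(\operatorname{Re}\omega)^i|\omega|^{2j}$, $i+j\ge1$, as $K_1,K_2,\dots$ in order of degree. They are positive semidefinite and equal $1$ on the diagonal. Let $h_l$ be independent centered Gaussian fields with covariances $K_l$. For $\beta>0$, $t\in[0,1]$ and $u=(u_l)\in[1,2]^{\mathbb N}$, put

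$$\varphi_t=\log\int\exp\Big(\beta\sqrt t\,H_1+\beta\sqrt{1-t}\,H_0+p^{1/3}\sum_l2^{-l}u_lh_l\Big)\,dx,$$

where $dx$ is the uniform probability measure on the sphere. By Jensen's inequality, the last sum changes $\mathbb E\varphi_t$ by $O(p^{2/3})$.

Let $\langle\cdot\rangle$ denote the average over independent samples $x^1,x^2,\dots$ from the associated Gibbs measure, and let $\omega_{jj'}$ be their inner products. Gaussian integration by parts gives

$$\Big|\frac d{dt}\mathbb E\varphi_t\Big|=\frac{\beta^2p}2\Big|\mathbb E\big\langle\operatorname{Re}(\omega_{12}^D)-(\operatorname{Re}\omega_{12})^D\big\rangle\Big|\le\frac{\beta^2pD}2\,\mathbb E\big\langle|\operatorname{Im}\omega_{12}|\big\rangle.\tag{7}$$

Let the $u_l$ be independent and uniform on $[1,2]$. We claim that, for fixed $\beta$ and $t$, the average over $u$ of $\mathbb E\langle|\operatorname{Im}\omega_{12}|\rangle$ tends to $0$.

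**Step 2: The Ghirlanda–Guerra identities.** We recall the standard derivation [27, Chapter 3]. Fix $l$, put $a=2^{-l}p^{1/3}$, and regard $\varphi=\varphi_t$ as a convex function of $u_l\in[0,3]$. Then

$$\varphi'=a\langle h_l\rangle,\qquad\varphi''=a^2\big\langle(h_l-\langle h_l\rangle)^2\big\rangle,\qquad0\le\mathbb E\varphi'\le6a^2,\qquad\operatorname{Var}\varphi=O(p).$$

The third statement follows from integration by parts, and the fourth from the Gaussian Poincaré inequality.

Integrating $\mathbb E\varphi''$ gives $\int_1^2\mathbb E\langle(h_l-\langle h_l\rangle)^2\rangle\,du_l\le6$. Comparing $\varphi'$ with difference quotients of step $y\le1$ gives $\int_1^2\mathbb E|\varphi'-\mathbb E\varphi'|\,du_l=O(a^2y+\sqrt p/y)$. With $y=p^{-1/12}$, these bounds yield

$$\int_1^2\mathbb E\big\langle|h_l-\mathbb E\langle h_l\rangle|\big\rangle\,du_l=O(p^{1/4})=o(a).$$

Let $f$ be a function of $x^1,\dots,x^n$ with $|f|\le1$. Integrate $\mathbb E\langle f\,h_l(x^1)\rangle-\mathbb E\langle f\rangle\,\mathbb E\langle h_l\rangle$ by parts and divide by $au_l$. The result is

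$$n\,\mathbb E\langle fK_l(\omega_{1,n+1})\rangle=\mathbb E\langle f\rangle\,\mathbb E\langle K_l(\omega_{12})\rangle+\sum_{j=2}^n\mathbb E\langle fK_l(\omega_{1j})\rangle+\text{error}.\tag{8}$$

The error is at most $a^{-1}\mathbb E\langle|h_l-\mathbb E\langle h_l\rangle|\rangle$, whose average over $u$ tends to $0$.

**Step 3: Overlaps are asymptotically real.** Suppose that the claim of Step 1 fails. By Markov's inequality and a diagonal argument, we can choose a subsequence of $p$ and parameters $u=u(p)$ such that all errors in (8) tend to $0$, while $\mathbb E\langle|\operatorname{Im}\omega_{12}|\rangle$ stays bounded away from $0$. Along a further subsequence, the array $(\omega_{jj'})$ converges in law. The limit is almost surely the Gram matrix of a sequence of unit vectors.

In the limit, put $b_{jj'}=|\operatorname{Im}\omega_{jj'}|$, and let $\chi$ be the law of $b_{12}$. Polynomials in $b^2=|\omega|^2-(\operatorname{Re}\omega)^2$ are linear combinations of $1$ and the $K_l$. So (8) and exchangeability determine the conditional law of $b_{j,n+1}$, for $j\le n$, given the overlaps of the first $n$ samples. It is

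$$\frac1n\Big(\chi+\sum_{j'\le n,\ j'\ne j}\delta_{b_{jj'}}\Big).$$

Choose $\eta>0$ with $\alpha=\chi((\eta,1])>0$. Let $\mathcal A_n$ be the event that $b_{jj'}>\eta$ for all $j<j'\le n$. A union bound gives

$$\Pr[\mathcal A_{n+1}\mid\mathcal A_n]\ge1-n\cdot\frac{1-\alpha}n=\alpha .$$

Hence there exist arbitrarily long sequences of unit vectors with $|\operatorname{Im}\omega_{jj'}|>\eta$ for all $j\ne j'$.

This is impossible. Fix an integer $J>8/\eta^2$. By Ramsey's theorem, a long enough sequence contains $2J$ vectors for which, over all $j<j'$, the numbers $\operatorname{Im}\omega_{jj'}$ have one sign and the numbers $\operatorname{Re}\omega_{jj'}$ lie in one interval of length $\eta^2/4$. Let $v$ and $v'$ be the averages of the first $J$ and the last $J$ of these vectors. Expanding the square gives $|v-v'|^2\le4/J+\eta^2/2<\eta^2$. On the other hand,

$$\eta<|\operatorname{Im}\langle v,v'\rangle|=|\operatorname{Im}\langle v,v'-v\rangle|\le|v'-v| .$$

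This contradiction proves the claim.

**Step 4: Zero temperature.** By (7), the claim and dominated convergence in $t$,

$$\beta\,\mathbb E\max H_1\ge\mathbb E\log\int e^{\beta H_1}dx=\mathbb E\log\int e^{\beta H_0}dx+o(p).$$

The field $H_0$ is a real homogeneous polynomial of degree $D$. By Kellogg's inequality, it is $D\max|H_0|$-Lipschitz on the unit ball. Also $\mathbb E\max|H_0|=O(p)$. A ball of radius $\varepsilon<1$ around the maximizer has measure at least $(\varepsilon/3)^{2p}$ on the sphere. Therefore

$$\mathbb E\max H_1\ge\mathbb E\max H_0-O(\varepsilon p)-\frac{2p}\beta\log\frac3\varepsilon-o(p).$$

Divide by $p$, and let $p\to\infty$, then $\beta\to\infty$, then $\varepsilon\to0$. This proves (6), so $\kappa_{\mathbb C}(D)=E_D^2$.

**Step 5: Comparison of the fields.** A complex adapter $\Phi$ with $P$ parameters is also a real adapter of the same degree with $2P$ parameters. The vector $\sqrt2g$ is a standard real Gaussian, and $\mathcal E_{\sqrt2\Phi}(\sqrt2g)=2\mathcal E_\Phi(g)$. Hence $\kappa_{\mathbb R}(D)\ge\kappa_{\mathbb C}(D)$.

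Conversely, let $\Phi$ be real, and let $\Psi$ be $\Phi/\sqrt2$ with complex arguments allowed. For independent standard real Gaussians $g,g'$, the vector $z=(g+ig')/\sqrt2$ is a standard complex Gaussian. Restricting the supremum in (1) to real parameters gives $\mathcal E_\Psi(z)\ge\mathcal E_\Phi(g)/2$. Hence $\kappa_{\mathbb R}(D)\le2\kappa_{\mathbb C}(D)$. $\square$

### B.4 Extremality (Proof of Theorem 3.2)

By symmetry and Lemma B.2, we may assume that $a\le b$ and that $L$ is invertible. If $r\ge a$, then $LX_r$ is the whole space and equality holds. Let $1\le r<a$.

**Step 1: Polynomials that vanish on $X_r$.** We use the Cauchy decomposition [25]. It states that $\mathcal P_d=\bigoplus_\lambda M_\lambda$, where $\lambda$ ranges over the partitions of $d$ with at most $a$ parts. The space $M_\lambda$ is spanned by the $GL_a\times GL_b$ translates of $\prod_i\Delta_i^{\lambda_i-\lambda_{i+1}}$, where $\Delta_i$ is the leading $i\times i$ minor. Its dimension is the product of the dimensions of the irreducible representations of $GL_a$ and $GL_b$ with highest weight $\lambda$.

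For $i>r$, an $i\times i$ minor vanishes to order at least $i-r$ on $X_r$. Also $X_r$ is invariant under $GL_a\times GL_b$. So every element of $M_\lambda$ vanishes on $X_r$ to order at least

$$\sum_{i>r}(i-r)(\lambda_i-\lambda_{i+1})=\sum_{i>r}\lambda_i .$$

**Step 2: Counting them.** Weyl's dimension formula gives, for a constant $C_{a,b}>0$,

$$\dim M_\lambda=C_{a,b}\prod_{i<j\le a}(\lambda_i-\lambda_j)^2\prod_{i\le a}\lambda_i^{b-a}+O\big(d^{\,a(b-1)-1}\big).$$

Choose $\lambda$ with probability $\dim M_\lambda/\dim\mathcal P_d$. By convergence of Riemann sums, $\lambda/d$ converges in law to the density proportional to $\prod_{i<j}(p_i-p_j)^2\prod_ip_i^{b-a}$ on the ordered simplex. This is the complex Wishart eigenvalue density normalized to trace one. It is therefore the law of the squared singular values of a uniform unit matrix $z$.

By Eckart–Young, $\sum_{i>r}p_i=\operatorname{dist}^2(z,X_r)$, and this variable has no atoms. Step 1 and Lemma B.1 now give, for $0<s<1$,

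$$\Pr\big[\operatorname{dist}^2(z,LX_r)<s\big]\le\lim_{d\to\infty}\Pr\Big[\sum_{i>r}\lambda_i<\lceil sd\rceil\Big]=\Pr\big[\operatorname{dist}^2(z,X_r)<s\big].$$

Write $g=|g|z$, take $s=1-t/|g|^2$, and average over $|g|$. $\square$

### B.5 Arbitrary Spectra (Proof of Theorem 3.3)

**Step 1: Flattening the top of the spectrum.** We may assume that $k<R$. Write $W=U\Sigma V$, where $U$ is a fixed $M\times R$ matrix with orthonormal columns, $\Sigma=\operatorname{diag}(\sigma_i)$, and $V$ is a uniform $R\times N$ matrix with orthonormal rows. Put

$$\Sigma'=\operatorname{diag}\big(\min(\sigma_i,\sigma_k)\big),\qquad T=\Sigma'\Sigma^{-1}U^* .$$

The matrix $T$ is a contraction. For an adapter $\Phi$, put $\Psi=\sigma_k^{-2}\Sigma'T\Phi$. This is an adapter of the same degree and budget, it does not depend on $V$, and $|T\Phi|\ge\sigma_k|\Psi|$. For every value of the parameters,

$$|W-\Phi|^2\ge|\Sigma'V-T\Phi|^2\ge|\Sigma'V|^2-\sigma_k^2\big(2\operatorname{Re}\langle V,\Psi\rangle-|\Psi|^2\big)\ge|\Sigma'V|^2-\sigma_k^2\,\mathcal E_\Psi(V).\tag{9}$$

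We have $|\Sigma'V|^2=k\sigma_k^2+\sum_{i>k}\sigma_i^2$. So (a) follows from a union bound once we show that $\Pr[\mathcal E_\Psi(V)>k]\le\delta/S$.

**Step 2: From Gaussian to Haar.** Let $Y$ be the image of the homogenization of $\Psi$, and put $h=h_Y$. Then $\mathcal E_\Psi\le h^2$. For a standard Gaussian $R\times N$ matrix $G$, the definition of $\kappa$ gives $\mathbb Eh(G)\le\sqrt{\kappa(P+1)}$.

Realize $V$ through the polar decomposition $G=(GG^*)^{1/2}V$. The two factors are independent, and $\mathbb E(GG^*)^{1/2}=\gamma\sqrt N\,I$ by invariance. So $\mathbb E[G\mid V]=\gamma\sqrt N\,V$. Jensen's inequality and Gaussian concentration give, for $\lambda\ge0$,

$$\mathbb E\,e^{\lambda\gamma\sqrt N\,h(V)}\le\mathbb E\,e^{\lambda h(G)}\le\exp\Big(\lambda\sqrt{\kappa(P+1)}+\frac{\lambda^2}2\Big).$$

Markov's inequality with $\lambda=\sqrt{2\log(S/\delta)}$ gives $\Pr[h(V)^2>k]\le\delta/S$. This proves (a).

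**Step 3: The converse.** Take a direct sum of many copies of a nearly optimal adapter, and homogenize it. This gives an adapter $\Phi_0:\mathbb F^{P_0}\to\mathbb F^{n_0}$ whose image is a cone and which satisfies $\mathbb E\mathcal E_{\Phi_0}(g)\ge(\kappa-\varepsilon)P_0$.

Place $P/P_0$ copies of $\Phi_0$ on disjoint segments of the rows of an $R\times N$ matrix. Each row of $V$ has the law of $g/|g|$ in $\mathbb F^N$, which is independent of $|g|$. By homogeneity, each copy captures $\mathbb E\mathcal E_{\Phi_0}(g)/N$ of the energy of $V$ on average. Multiplying the resulting adapter by $U$ proves (b).

**Step 4: Gaussian targets.** For (c), write $z=U\Sigma g$ in law, where $\sigma_i^2=\lambda_i$ are the nonzero eigenvalues of $C$. Put $k=\lceil\kappa P\rceil$, which we may assume to be less than their number. Inequality (9) holds with $g$ in place of $V$. Take expectations and use $\mathbb E\mathcal E_\Psi(g)\le\kappa P\le k$.

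**Step 5: The bounds (3).** Let $s$ be a uniformly chosen singular value of $G/\sqrt N$. Then $\mathbb Es=\gamma$, $\mathbb Es^2=1$ and $\mathbb Es^4\le1+(R+1)/N$. Hölder's inequality gives $1\le\gamma^2\,\mathbb Es^4$, which is the first bound.

For the second, view $G$ as the first $R$ rows of an $N\times N$ Gaussian matrix $\tilde G$. Let $H$ be the leading $R\times R$ block of $(\tilde G\tilde G^*)^{1/2}$. Then $H^2\preceq GG^*$, so $\operatorname{tr}H\le\operatorname{tr}(GG^*)^{1/2}$. Taking expectations gives $\gamma_{R,N}\ge\gamma_{N,N}$. Finally, $\gamma_{N,N}\to8/(3\pi)$ by [32]. $\square$

### B.6 Real Adapters (Proof of Theorem 3.4)

**Step 1: Large degree.** Let $\lambda=\mathbb E\max_{i\le D}g_i\sim\sqrt{2\log D}$. Lagrange interpolation gives a curve $\mathbb R\to\mathbb R^D$ of degree less than $D$ through $\lambda e_1,\dots,\lambda e_D$. By (1), this one-parameter adapter captures at least $\mathbb E(2\lambda\max_ig_i-\lambda^2)=\lambda^2$. Together with Theorem 3.1 and $E_D^2\sim\log D$, this gives $\kappa_{\mathbb R}(D)\sim2\log D$.

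**Step 2: The masked adapter fits every path.** Let $\Phi_\varepsilon(x,y)_{ij}=\varepsilon^{(i-j)^2}x_iy_j$ on $N\times N$ matrices, so that $P=2N$. Let $\pi$ be a monotone lattice path from $(1,1)$ to $(N,N)$. Its cells are the edges of a spanning tree of the complete bipartite graph on rows and columns. Hence any nonzero values on $\pi$ can be written as $x_iy_j$. For the same reason, there are numbers $\alpha_i,\beta_j$ such that $e_{ij}=(i-j)^2+\alpha_i+\beta_j$ vanishes on $\pi$.

Let $j_i$ be the column in which $\pi$ passes from row $i$ to row $i+1$. Then $e_{i+1,j}-e_{ij}=2(j_i-j)$, and $j_i$ is nondecreasing in $i$. So in each column, $e_{ij}$ strictly decreases until it meets $\pi$ and strictly increases after leaving it. Thus $e_{ij}>0$ off $\pi$.

Replace $x_i,y_j$ by $\varepsilon^{\alpha_i}x_i,\varepsilon^{\beta_j}y_j$ and let $\varepsilon\to0$. The entries on $\pi$ stay fixed and all others tend to zero. By Fatou's lemma,

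$$2N\,\kappa_{\mathbb R}(2)\ge\liminf_{\varepsilon\to0}\mathbb E\,\mathcal E_{\Phi_\varepsilon}(g)\ge\mathbb E\max_\pi\sum_{v\in\pi}g_v^2 .\tag{10}$$

**Step 3: A strict gain.** Write $g_v^2=2\rho_v\cos^2\phi_v$, with independent standard exponential variables $\rho_v$ and uniform angles $\phi_v$. Let $\pi^\star$ maximize $\sum_{v\in\pi}\rho_v$. By Rost's theorem [31], this maximum divided by $N$ tends to $4$ in probability. Since $\mathbb E\,2\cos^2\phi_v=1$,

$$\mathbb E\sum_{v\in\pi^\star}g_v^2\ge(4-o(1))N .$$

A fixed path has $2N-1$ cells, so its $\rho$-weight exceeds $3N$ with exponentially small probability. At most $2\sum_{j<\delta N}\binom{2N}j$ paths have fewer than $\delta N$ turns. For a small fixed $\delta>0$, a union bound shows that $\pi^\star$ has at least $\delta N$ turns with probability tending to $1$.

At a turn, the corner cell $v$ can be exchanged for the opposite cell $v'$ on the same antidiagonal. Call the turn *good* if $\rho_v,\rho_{v'}\in[1/K,K]$. Along a fixed path, different turns are good independently, each with probability tending to $1$ as $K\to\infty$. There are at most $4^N$ paths. So for a large fixed $K$, with probability tending to $1$, no path has more than $\delta N/2$ turns that are not good.

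On these two events, $\pi^\star$ has at least $\delta N/4$ good turns on antidiagonals of the same parity. Any subset of them can be exchanged simultaneously. Exchange those for which $g_{v'}^2>g_v^2$. Conditionally on $\rho$, each of these turns adds on average at least

$$c_K=\mathbb E\max\big(2K^{-1}\cos^2\phi_{v'}-2K\cos^2\phi_v,\ 0\big)>0 .$$

The right side of (10) is therefore at least $(4+\delta c_K/4-o(1))N$. Hence $\kappa_{\mathbb R}(2)\ge2+\delta c_K/8>2$. $\square$
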